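# Asymptotically Tight Lower Bounds on Mutual Information for Polynomial Encoders over Binary Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among binary-input symmetric channels of a given capacity, the binary erasure channel (BEC) conveys the most information about any input sequence. Erez, Ordentlich and Shamai proved that, for a uniform word of a linear code, every such channel conveys at least 72% of that amount. For general inputs no positive fraction is guaranteed. We study the inputs in between, whose bits are polynomials of degree at most $d$ over $\mathbb F_2$ in uniform message bits. We prove that they retain a fraction $2/(\sqrt d+3/2)^2$, at every length and rate, and we construct codes showing that the best possible fraction is $(2+o(1))/d$ as $d\to\infty$. We also show that the loss-free comparison between a binary symmetric channel and a sufficiently weak BEC, which is known for linear codes, fails already at degree two.

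## I. Introduction

Let $W$ and $V$ be channels with input alphabet $\{0,1\}$. For a random vector $X^n$, write $I_W(X^n)=I(X^n;Y^n)$, where $Y^n$ is obtained by sending the coordinates of $X^n$ independently through $W$. The channel $V$ is *less capable* than $W$ if $I_V(X)\le I_W(X)$ for every random bit $X$. The same inequality then holds for every $X^n$ [1, Problem 6.18].

We write $I_{\rm BEC}^{(t)}$, $I_{\rm BSC}^{(t)}$ and $I_{\rm BMS}^{(t)}$ when the channel has capacity $t$ and is, respectively, a BEC, a binary symmetric channel (BSC), or any binary-input memoryless output-symmetric (BMS) channel. Throughout, $\log$ is to base 2 and $h$ is the binary entropy function.

Every BMS channel is less capable than the BEC of the same capacity [2], so that $I_{\rm BMS}^{(t)}(X^n)\le I_{\rm BEC}^{(t)}(X^n)$. No constant factor reverses this inequality for all inputs. Indeed, as $\pi\to0$, a $\mathrm{Bern}(\pi)$ bit conveys $O(\pi)$ bits over a noisy BSC, but about $t\pi\log(1/\pi)$ bits over the BEC. Three kinds of reverse bounds are known.

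- *Arbitrary inputs.* Samorodnitsky [3] proved that $I_{\rm BSC}^{(t)}(X^n)\ge n\psi_t\big(I_{\rm BEC}^{(\eta_t)}(X^n)/(n\eta_t)\big)$. Here $\eta_t$ is the strong data processing coefficient of the BSC, and $\psi_t$ comes from Mrs. Gerber's Lemma. For $t<1$ we have $\psi_t(x)/x\to0$ as $x\to0$, so the guaranteed fraction vanishes with the information per coordinate. Kougang-Yombi and Hązła [4] treat all erasure probabilities, with an additive loss proportional to $n$.

- *Linear codes, equal capacities.* Erez, Ordentlich and Shamai [5] replaced $\psi_t$ by a linear function when $X^n$ is uniform on a shifted linear code. They deduced that
$$I_{\rm BMS}^{(t)}(X^n)\ge \frac{\log e}{2}\, I_{\rm BEC}^{(t)}(X^n).\tag{1}$$

- *Linear codes, a weaker BEC.* Improving on Hązła, Samorodnitsky and Sberlo [6], Hassani, Kudekar, Mondelli and Urbanke [7] showed that for a linear code and a BMS channel $W$ with Bhattacharyya parameter $Z$,
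$$I_W(X^n)\ge I_{\rm BEC}^{(1-Z)}(X^n).\tag{2}$$
They proved the corresponding comparison for block error probability as well.

Both [5] and [7] give nonlinear inputs that violate their bounds. This leaves open how far linearity can be relaxed before every bound of the same form is lost.

We measure nonlinearity by the degree of the encoder. That is, we take $X^n=g(U^k)$, where $U^k$ is uniform and every coordinate of $g$ is a polynomial of degree at most $d$ over $\mathbb F_2$. Degree one gives exactly the inputs of [5]. Degree two includes the Gray images of $\mathbb Z_4$-linear codes, such as the Kerdock codes [8], since the two binary digits of a sum of bits modulo 4 have degrees at most one and two. Degree $d$ includes every encoder in which each code bit depends on at most $d$ message bits.

Our main result is that a bound like (1) holds at every degree. For all such inputs, and all $n$, $k$ and $t$,
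$$I_{\rm BMS}^{(t)}(X^n)\ge \frac{2}{(\sqrt d+3/2)^2}\, I_{\rm BEC}^{(t)}(X^n).\tag{3}$$
We also prove that the largest constant $c_d$ that can be placed in (3) satisfies
$$\lim_{d\to\infty} d\,c_d=2,\tag{4}$$
and we find the corresponding limit for each binary input channel whose output laws have a finite positive divergence in at least one direction. The natural candidate for the worst input, i.i.d. $\mathrm{Bern}(2^{-d})$ bits, misses the limit by a factor of two. The limit is attained by a code whose words are the columns of a systematic generator matrix of a Reed–Muller code.

For $d=1$ the constant in (3) is weaker than the one in (1), and we do not determine $c_d$ for any fixed $d$. For $d\ge2$ we know of no earlier bound with a constant independent of the length and the rate.

The bound (2) behaves differently. We show that whenever $V$ is not less capable than $W$, there are quadratic encoders that are reliable over $V$ and fail over $W$. This applies when $V$ is any BEC of positive capacity and $W$ is any BSC of capacity less than one.

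In complexity theory our inputs are called *polynomial sources*. They are studied in connection with randomness extraction [9] and with the hardness of sampling specific distributions [10], [11]. Our main tool is a lower bound on their rate-distortion function. Its proof combines the dimension counting of the polynomial method [12], [13] with restriction to a random affine subspace. Chattopadhyay, Goodman and Gurumukhani [9] used such a restriction to reduce the number of variables of a polynomial source.

## II. Main Result

**Definition 1.** Let $d\ge1$ be an integer. A *degree-$d$ encoder* is a map $g:\mathbb F_2^k\to\mathbb F_2^n$ whose coordinates are polynomials of degree at most $d$. A *degree-$d$ input* is a vector $X^n=g(U^k)$, where $g$ is such a map and $U^k$ is uniform on $\mathbb F_2^k$. The number $k$ is arbitrary, and $g$ need not be injective.

This class is closed under deleting coordinates, adding a constant vector, and concatenating independent copies.

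Let $S$ contain each index in $\{1,\dots,n\}$ independently with probability $s$. For every $X^n$,
$$I_{\rm BEC}^{(s)}(X^n)=\mathbb E_S\,H(X_S)\ge sH(X^n),\tag{5}$$
where the inequality follows from $H(X_S)\ge\sum_{i\in S}H(X_i|X^{i-1})$.

A channel $W$ is specified by its two output laws $W_0,W_1$, on an arbitrary alphabet. Let $J_W(\pi)$ be the mutual information of one use of $W$ with input $\mathrm{Bern}(\pi)$. This function is concave and vanishes at $0$ and $1$, so
$$J_W(\pi)\ge 2J_W(1/2)\min\{\pi,1-\pi\}.\tag{6}$$
For $\lambda,A>0$ and $W_0\ne W_1$, define
$$\kappa(\lambda)=1-\log(1+2^{-\lambda}),\qquad M_W(A)=\sup_{0<\pi<1}\frac{\min\{1,A\pi,A(1-\pi)\}}{J_W(\pi)}.$$
By (6), $M_W(A)$ is finite.

**Theorem 1.** Let $X^n$ be a degree-$d$ input, and let $W$ be a binary input channel with $W_0\neq W_1$. For all $0<s\le1$ and $\lambda>0$,
$$I_W(X^n)\ge\frac{\kappa(\lambda)}{1+sM_W(\lambda d)}\,I_{\rm BEC}^{(s)}(X^n).\tag{7}$$

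**Remark 1.** The channel need not be symmetric. With $t=J_W(1/2)$, inequality (6) gives $M_W(A)\le A/(2t)$. Taking $s=t$ and $\lambda=2$, for which $\kappa(2)>2/3$, we get
$$I_W(X^n)\ge \frac{2}{3(d+1)}\,I_{\rm BEC}^{(t)}(X^n).$$

**Remark 2.** Bounding the degree of the parity checks, rather than that of the encoder, would not suffice. The quadratic checks $x_ix_j=0$, $i<j$, define the code of all words of weight at most one. For $X^n$ uniform on this code, $I_{\rm BEC}^{(s)}(X^n)\ge s\log(n+1)$ by (5). On the other hand, every input of weight at most one satisfies
$$I_W(X^n)\le \mathbb E\,D\big(P_{Y^n|X^n}\,\big\|\,W_0^{\otimes n}\big)\le D(W_1\|W_0).\tag{8}$$
For a noisy BSC the ratio therefore tends to zero with $n$.

**Definition 2.** As in [5], a channel is *BMS* if it is equivalent to a BSC whose crossover probability is random, independent of the input, and revealed to the receiver.

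Lemma 3 in the Appendix shows that a BMS channel of capacity $t>0$ has $M_W(A)\le(A+2)/(4t)$. Substituting this into (7) gives the first part of the next statement. The second part follows by taking $s=t$ and choosing $\lambda$ as in Lemma 4 in the Appendix.

**Corollary 1.** For every degree-$d$ input, every BMS channel of capacity $t>0$, and all $0<s\le 1$ and $\lambda>0$,
$$I_{\rm BMS}^{(t)}(X^n)\ge\frac{\kappa(\lambda)}{1+\frac{s}{4t}(\lambda d+2)}\,I_{\rm BEC}^{(s)}(X^n).\tag{9}$$
In particular, (3) holds.

We prove Theorem 1 using two lemmas. The first says that the low-probability values of a degree-$d$ input cannot concentrate in a small Hamming ball. We write $|x|$ for the Hamming weight of $x$, and add binary vectors over $\mathbb F_2$.

**Lemma 1.** Let $X^n$ be a degree-$d$ input with probability mass function $P$. For every $y\in\mathbb F_2^n$, every $w\ge0$ and every integer $m\ge1$,
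$$\Pr\big[\,|X^n+y|\le w,\ P(X^n)\le2^{-m}\big]\le 2^{1-m}\sum_{0\le j\le dw}\binom mj.\tag{10}$$

**Proof.** Write $X^n=g(U^k)$. Replacing $g$ by $g+y$, we may assume that $y=0$. Let
$$\mathcal A=\{x:\ |x|\le w,\ P(x)\le2^{-m}\}.$$
Draw $G\in\mathbb F_2^{k\times m}$ and $b\in\mathbb F_2^k$ uniformly and independently, and set $f(z)=g(Gz+b)$ for $z\in\mathbb F_2^m$. The coordinates of $f$ have degree at most $d$. We bound the size of $\mathcal A_f=\mathcal A\cap f(\mathbb F_2^m)$ from both sides.

For the upper bound, fix $G$ and $b$. For each $x\in\mathcal A_f$, choose $z_x$ with $f(z_x)=x$, and define
$$q_x(z)=\prod_{i:\,x_i=1}f_i(z).$$
This polynomial has degree at most $dw$. For $x,x'\in\mathcal A_f$, we have $q_x(z_{x'})=1$ exactly when the support of $x$ is contained in that of $x'$. If $\mathcal A_f$ is ordered by weight, the matrix $\big(q_x(z_{x'})\big)$ is therefore triangular with ones on the diagonal. Hence the $q_x$ are linearly independent functions on $\mathbb F_2^m$. They lie in the span of the multilinear monomials of degree at most $dw$, so
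$$|\mathcal A_f|\le\sum_{0\le j\le dw}\binom mj.\tag{11}$$

For the lower bound, note that the $2^m$ points $Gz+b$ are uniform and pairwise independent. By the Bonferroni inequality, every $x\in\mathcal A$ satisfies
$$\Pr[x\in\mathcal A_f]\ge 2^mP(x)-\binom{2^m}{2}P(x)^2\ge2^{m-1}P(x),$$
where the last step uses $2^mP(x)\le1$. Summing over $x$ gives $\mathbb E|\mathcal A_f|\ge2^{m-1}P(\mathcal A)$. Together with (11), this proves (10). ∎

Neither $n$ nor $k$ appears on the right side of (10). This is why the bounds below do not depend on the length or the rate.

**Lemma 2.** Let $X^n$ be a degree-$d$ input, and let $\hat X^n\in\mathbb F_2^n$ have any joint distribution with it. For every $\lambda>0$,
$$I(X^n;\hat X^n)+\lambda d\;\mathbb E|X^n+\hat X^n|\ \ge\ \kappa(\lambda)H(X^n).\tag{12}$$

**Proof.** Put $H=H(X^n)$ and $w=\mathbb E|X^n+\hat X^n|$, and let $P$ be the law of $X^n$. We may assume $H>0$. Fix $0<\varepsilon<H$. Let $(\mathbf X,\hat{\mathbf X})$ consist of $N$ independent copies of $(X^n,\hat X^n)$, with $N$ large, and let $m=\lfloor N(H-\varepsilon)\rfloor$. Consider the set
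$$\mathcal E=\big\{(\mathbf x,\hat{\mathbf x}):\ |\mathbf x+\hat{\mathbf x}|\le N(w+\varepsilon),\ P^{\otimes N}(\mathbf x)\le2^{-m}\big\}.$$
Let $a_N$ be its probability under the joint law, and $b_N$ its probability under the product of the marginals. The law of large numbers gives $a_N\to1$.

Since $\mathbf X$ is a degree-$d$ input, Lemma 1 applies for each value of $\hat{\mathbf x}$. Using $\sum_{j\le r}\binom mj\le2^{\lambda r}(1+2^{-\lambda})^m$, we obtain
$$\log\frac1{b_N}\ge m\kappa(\lambda)-\lambda dN(w+\varepsilon)-1.$$
Data processing for divergence, applied to the indicator of $\mathcal E$, gives
$$N\,I(X^n;\hat X^n)\ge a_N\log\frac1{b_N}-1.$$
Combine the two inequalities, divide by $N$, and let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 3.** For $H>0$ and $dw\le H/2$, optimizing over $\lambda$ turns (12) into
$$I(X^n;\hat X^n)\ge H\cdot\big(1-h(dw/H)\big).$$
Thus the rate-distortion function of a degree-$d$ input at total distortion $w$ is at least that of $H$ fair bits at total distortion $dw$.

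**Proof of Theorem 1.** Let $Y^n$ be the output of $W$, and define
$$\pi_i=\Pr[X_i=1\,|\,Y^n],\qquad \delta_i=\min\{\pi_i,1-\pi_i\}.$$
Since the channel is memoryless and $J_W$ is concave,
$$I_W(X^n)=\sum_{i=1}^nI(X_i;Y_i|Y^{i-1})=\sum_{i=1}^n\mathbb E\,J_W\big(\mathbb E[\pi_i|Y^{i-1}]\big)\ge\sum_{i=1}^n\mathbb E\,J_W(\pi_i).$$
By the definition of $M_W$, it follows that
$$\sum_{i=1}^n\mathbb E\min\{1,\lambda d\,\delta_i\}\le M_W(\lambda d)\,I_W(X^n).\tag{13}$$

Fix a set $S\subseteq\{1,\dots,n\}$. We reconstruct $X_S$ by guessing from $Y^n$ the bits that are nearly known, and revealing the others. Specifically, let
$$T=\{i\in S:\ \lambda d\,\delta_i>1\},$$
which is a function of $Y^n$. For $i\in T$ set $\hat X_i=X_i$. For $i\in S\setminus T$ let $\hat X_i$ be the more likely value of $X_i$ given $Y^n$, with ties resolved to $0$. Then
$$\mathbb E|X_S+\hat X_S|=\mathbb E\sum_{i\in S\setminus T}\delta_i.$$
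Given $Y^n$, the vector $\hat X_S$ takes at most $2^{|T|}$ values. Hence
$$I(X_S;\hat X_S)\le I(X_S;Y^n)+H(\hat X_S|Y^n)\le I_W(X^n)+\mathbb E|T|.$$
Applying Lemma 2 to the degree-$d$ input $X_S$ now gives
$$\kappa(\lambda)H(X_S)\le I_W(X^n)+\sum_{i\in S}\mathbb E\min\{1,\lambda d\,\delta_i\}.\tag{14}$$

The $\delta_i$ do not depend on $S$. Averaging (14) over the random set in (5), and then using (13), yields
$$\kappa(\lambda)\,I_{\rm BEC}^{(s)}(X^n)\le\big(1+sM_W(\lambda d)\big)\,I_W(X^n),$$
which is (7). ∎

## III. Tightness

Define
$$c_d(W,s)=\inf\frac{I_W(X^n)}{I_{\rm BEC}^{(s)}(X^n)},$$
where the infimum is over all nonconstant degree-$d$ inputs of all lengths. The constant $c_d$ in (4) is the infimum of $c_d(W,t)$ over all $0<t\le1$ and all BMS channels $W$ of capacity $t$. Let
$$D_W=\min\{D(W_1\|W_0),\,D(W_0\|W_1)\}.$$

**Theorem 2.** For every binary input channel with $0<D_W<\infty$ and every $0<s\le1$,
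$$\lim_{d\to\infty}d\,c_d(W,s)=\frac{D_W}{2s}.\tag{15}$$
Furthermore, as $d\to\infty$,
$$\frac{2}{(\sqrt d+3/2)^2}\le c_d\le\frac2d\left(1+O\Big(\sqrt{\tfrac{\log d}{d}}\Big)\right).\tag{16}$$
Both statements remain true if only injective encoders are allowed.

**Proof.** *Lower bounds.* The lower bound in (16) is Corollary 1. For (15), we have
$$J_W(\pi)\ge\pi\,D\big(W_1\,\|\,(1-\pi)W_0+\pi W_1\big).$$
Lower semicontinuity of divergence gives $\liminf_{\pi\to0}J_W(\pi)/\pi\ge D(W_1\|W_0)$. The same holds at $\pi\to1$ with the two inputs exchanged.

Fix $0<D'<D_W$. There is then a $\theta\in(0,1/2)$ such that $J_W(\pi)\ge D'\min\{\pi,1-\pi\}$ whenever $\min\{\pi,1-\pi\}\le\theta$. Using (6) for the remaining $\pi$, we get
$$M_W(A)\le\max\left\{\frac A{D'},\ \frac1{2\theta J_W(1/2)}\right\}.$$
For each fixed $\lambda$, Theorem 1 therefore gives
$$\liminf_{d\to\infty}d\,c_d(W,s)\ge\frac{\kappa(\lambda)}{\lambda}\cdot\frac{D'}{s}.$$
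Let $D'\to D_W$ and $\lambda\to0$. Since $\kappa(\lambda)/\lambda\to1/2$, the lower limit is at least $D_W/(2s)$.

*The construction.* For large $d$, set
$$k=\big\lfloor2d-4\sqrt{d\ln d}\big\rfloor.$$
Identify vectors in $\mathbb F_2^k$ with subsets of $\{1,\dots,k\}$, and let $\mathcal B$ be the family of subsets of size at most $d$. The code has length $n=|\mathcal B|$, and its coordinate indexed by $a\in\mathcal B$ is
$$g_a(u)=\sum_{b\in\mathcal B:\ b\supseteq a}\ \prod_{j\in b}u_j.\tag{17}$$
This is a degree-$d$ encoder.

Suppose that $u\in\mathcal B$. The nonzero terms in (17) are those with $a\subseteq b\subseteq u$. Their number is $2^{|u|-|a|}$ if $a\subseteq u$, and zero otherwise, so it is odd exactly when $a=u$. Thus *every message in $\mathcal B$ is encoded as a unit vector*. (This is the classical fact that $\mathcal B$ is an information set of the Reed–Muller code of order $d$.)

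In particular, the $|\mathcal B|$ functions $g_a$ are linearly independent. They therefore span the $|\mathcal B|$-dimensional space of all functions of degree at most $d$, which contains $u_1,\dots,u_k$. Hence $g$ is injective, and $X^n=g(U^k)$ has entropy $k$. By (5),
$$I_{\rm BEC}^{(s)}(X^n)\ge sk.\tag{18}$$

*Upper bounds.* Let $E$ be the indicator of the event $U^k\notin\mathcal B$. Since $d-k/2\ge2\sqrt{d\ln d}$ and $k\le2d$, Hoeffding's inequality gives
$$\varepsilon:=\Pr[E=1]\le e^{-2(d-k/2)^2/k}\le d^{-4}.$$
Given $E=0$ the input has weight one, so (8) applies. Given $E=1$ its entropy is at most $k$. Therefore
$$I_W(X^n)\le H(E)+I(X^n;Y^n|E)\le h(\varepsilon)+\varepsilon k+D(W_1\|W_0).$$
Complementing all coordinates of $g$ replaces $D(W_1\|W_0)$ by $D(W_0\|W_1)$ and preserves (18). Choosing the better of the two encoders, we obtain
$$c_d(W,s)\le\frac{D_W+O(d^{-3})}{sk},\tag{19}$$
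with an absolute implied constant. As $k/d\to2$, this completes the proof of (15).

For (16), let $W$ be the BSC with crossover probability $(1-\rho)/2$, where $\rho^2=1/d$. Its capacity satisfies $t\ge\frac12\rho^2\log e$, and
$$D_W=\rho\log\frac{1+\rho}{1-\rho}\le\frac{2\rho^2\log e}{1-\rho^2}.$$
Taking $s=t$ in (19) gives $c_d\le(4+O(1/d))/k$, which is the upper bound in (16). The encoders used here are injective, and the lower bounds hold for all encoders, so the last assertion follows too. ∎

**Remark 4.** For a BSC with fixed crossover probability $0<p<1/2$, compared with the BEC of the same capacity, (15) says that the optimal constant is
$$\frac{(1-2p)\log\frac{1-p}{p}}{2\,(1-h(p))}\cdot\frac{1+o(1)}{d}.$$
The nonlinear example in [5, Remark 2] consists of i.i.d. biased bits. Products of $d$ fair bits give $\mathrm{Bern}(2^{-d})$ bits, whose ratio is $J_W(2^{-d})/(s\,h(2^{-d}))\sim D_W/(sd)$. This is twice the optimal constant. The reason is that these bits carry about $d$ bits of entropy for each transmitted one, whereas a typical word of (17) carries about $2d$ bits in a single one.

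**Remark 5.** Concatenating independent copies of (17) does not change the ratio. For each $d$, the same performance is therefore attained by arbitrarily long codes of a fixed positive rate.

## IV. Applications

Following [5], we ask what good performance over the BEC implies over other channels. For polynomial encoders, a capacity margin of a large multiple of $d$ preserves nearly all of the information.

**Corollary 2.** Let $X^n$ be a degree-$d$ input, and let $s,t\in(0,1]$ satisfy $K=t/(sd)>1$. Then
$$I_{\rm BMS}^{(t)}(X^n)\ge\left(1-\frac{8+\log K}{4K}\right)I_{\rm BEC}^{(s)}(X^n).$$

**Proof.** Take $\lambda=\log K$ in (9). The numerator is at least $1-(\log e)/K$, and the denominator is at most $1+(2+\log K)/(4K)$. Now use $(1-a)/(1+b)\ge1-a-b$ for $a,b\ge0$, together with $4\log e+2<8$. ∎

For linear codes, (2) shows that the loss disappears altogether once $s$ is small enough. The next theorem shows that at degree two a loss-free comparison holds only when it holds for all inputs.

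**Theorem 3.** Let $V$ and $W$ be binary input channels such that $V$ is not less capable than $W$.

(a) There is a degree-2 input with $I_V(X^n)>I_W(X^n)$.

(b) There is a sequence of degree-2 encoders, with lengths tending to infinity and rates tending to a positive limit, whose optimal average block error probability tends to $0$ over $V$ and to $1$ over $W$.

**Proof.** (a) We construct quadratic side information that either determines a bit or leaves it with one prescribed posterior. Let $B$ be a fair bit. Consider the following two tests, each of which uses fresh fair bits $F_1,F_2$.

- The first test outputs $BF_1$. A nonzero output implies $B=1$. The zero output has probability $1/2$ if $B=1$, and probability $1$ if $B=0$.
- The second test outputs $(F_1F_2,\,BF_1)$. A nonzero output implies $F_1=1$, so its second coordinate equals $B$. The zero output has probability $1/2$ if $B=1$, and probability $3/4$ if $B=0$.

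A zero output thus multiplies the odds of $B=1$ by $1/2$ or by $2/3$. If the tests are applied to $1+B$, the factors are $2$ and $3/2$.

Let $O$ collect the outputs of finitely many such tests. Then $(O,B)$ is a degree-2 input. If $O\ne0$, then $O$ determines $B$. The event $O=0$ has probability $q>0$, and on this event $B$ has a posterior $\mathrm{Bern}(\pi)$. By the choice of tests, $\pi/(1-\pi)$ can be made any number $2^i(3/2)^j$ with $i,j\in\mathbb Z$. Since $\log3$ is irrational, the attainable values of $\pi$ are dense in $(0,1)$.

By assumption $J_V>J_W$ somewhere in $(0,1)$, and both functions are continuous there. We may therefore choose the tests so that $J_V(\pi)>J_W(\pi)$. Let $X^n$ consist of $r$ copies of $O$, followed by $B$. Over $W$,
$$I_W(X^n)=I(O;Y^n)+I(B;Y_n|O)\le H(O)+qJ_W(\pi).$$
The same decomposition holds over $V$. Since $J_V(\pi)>0$, we have $V_0\ne V_1$, so $O$ is recovered from its $r$ noisy copies with error probability tending to zero. By Fano's inequality,
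$$\lim_{r\to\infty}I_V(X^n)=H(O)+qJ_V(\pi).$$
Any sufficiently large $r$ proves (a).

(b) Let $g:\mathbb F_2^k\to\mathbb F_2^n$ generate the input from (a), and let $P$ be the law of that input. Choose
$$I_W(X^n)<R'<R<I_V(X^n),$$
and put $m=\lfloor NR\rfloor$. Following Gallager [14, Section 6.2], map a message $z\in\mathbb F_2^m$ to $Gz+b\in\mathbb F_2^{kN}$, with $G$ and $b$ uniform and independent, and apply $g$ to each of the $N$ blocks. Every encoder in this ensemble has degree at most two, and the rate tends to $R/n$.

The codewords are pairwise independent, each with law $P^{\otimes N}$. Pairwise independence suffices for the random coding theorem. Hence the ensemble average of the error probability over $V$ tends to zero.

Over $W$, let $Q$ be the output law induced by $P^{\otimes N}$, and let
$$\imath(\mathbf x;\mathbf y)=\log\frac{dP_{\mathbf Y|\mathbf X=\mathbf x}}{dQ}(\mathbf y).$$
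Decoding regions are disjoint. Thus, for any encoder in the ensemble and any decoder, the probability that decoding is correct and $\imath\le NR'$ is at most $2^{NR'-m}$, which tends to zero. Averaged over the ensemble, $\imath$ is a sum of $N$ i.i.d. terms of mean $I_W(X^n)<R'$, so $\Pr[\imath>NR']\to0$ as well.

The error probability over $V$ plus the success probability over $W$ therefore has ensemble average tending to zero. For each $N$, choose an encoder for which this sum is at most its average. ∎

**Remark 6.** Let $V$ be a BEC of capacity $s>0$, and let $W$ be a BSC of capacity $t<1$. For small $\pi$,
$$J_V(\pi)=s\,h(\pi)>\pi D(W_1\|W_0)\ge J_W(\pi),$$
so Theorem 3 applies. For example, there are quadratic encoders of positive rate that are reliable when 99% of the bits are erased, and fail when 1% of the bits are flipped. Neither comparison in [7] extends to degree two on a noisy BSC, whichever BEC of positive capacity is used. The constant-factor comparison of [5] extends to every degree, by Corollary 1.

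## Appendix

**Lemma 3.** A BMS channel $W$ of capacity $t>0$ satisfies $M_W(A)\le(A+2)/(4t)$ for all $A>0$.

**Proof.** We first recall the inequality
$$J_W(\pi)\ge4t\,\pi(1-\pi),\tag{20}$$
which for the BSC is the scalar bound of Ordentlich and Shayevitz [15]. For $|x|\le1$,
$$1-h\Big(\frac{1-x}2\Big)=\sum_{j\ge1}\beta_jx^{2j},\qquad \beta_j=\frac{\log e}{2j(2j-1)}.$$
Consider a BSC with crossover probability $p$, and put $\rho=1-2p$ and $\mu=1-2\pi$. Its mutual information is
$$\sum_{j\ge1}\beta_j\rho^{2j}(1-\mu^{2j})\ge(1-\mu^2)\sum_{j\ge1}\beta_j\rho^{2j}=4\pi(1-\pi)\big(1-h(p)\big).$$
Averaging over the random crossover probability in Definition 2 gives (20).

Now let $\delta=\min\{\pi,1-\pi\}$. The minimum of two numbers is at most any weighted average of them, and $\delta\le1/2$. Hence
$$\min\{1,A\delta\}\le\delta\cdot1+(1-\delta)\cdot A\delta\le(A+2)\,\delta(1-\delta).$$
Since $\delta(1-\delta)=\pi(1-\pi)$, the claim follows from (20). ∎

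**Lemma 4.** For $d\ge1$ and $\lambda=4/\big((\sqrt d+2)\ln2\big)$,
$$\frac{4\kappa(\lambda)}{\lambda d+6}\ge\frac{2}{(\sqrt d+3/2)^2}.$$

**Proof.** From $\ln\cosh x\le x^2/2$ we get
$$\kappa(\lambda)=\frac\lambda2-\log\cosh\frac{\lambda\ln2}{2}\ge\frac\lambda2\Big(1-\frac{\lambda\ln2}{4}\Big).$$
Put $r=\sqrt d\ge1$. Since $\frac32\ln2<1.04$, we have $6/\lambda\le1.04(r+2)$, and so
$$\frac{4\kappa(\lambda)}{\lambda d+6}\ge\frac{2(r+1)}{(r+2)\big(r^2+1.04(r+2)\big)}.$$
It remains to observe that
$$(r+1)(r+3/2)^2-(r+2)\big(r^2+1.04(r+2)\big)=0.96r^2+1.09r-1.91,$$
which is positive for $r\ge1$. ∎
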